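\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Random unitary matrices with determinantal truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be a random matrix in $\UU(n+1)$, $n\geq2$, whose law is invariant under conjugation. Suppose that the eigenvalues of $[U_{i,j}]_{1\leq i,j\leq n}$ form a determinantal point process on the open unit disc, with a Hermitian kernel or, more generally, of biorthogonal type. We show, with no regularity assumption, that this process belongs to one of two explicit families. Both contain examples that do not come from Hua-Pickrell measures. The result extends to the removal of several rows and columns, provided the density of the truncation relative to the Haar case depends only on its eigenvalues. The main tool is John's ultrahyperbolic equation.

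We deduce two converses to a theorem of Lin, Qiu and Wang. Among unitary ensembles with an integrable weight, only the rotated Hua-Pickrell measures have such a truncation of size $n$. If $n\geq3$, the law of $U$ is absolutely continuous, and the truncations of sizes $n$ and $n-1$ both have the above property, then they are distributed as truncations of a rotated Hua-Pickrell matrix.
\end{abstract}

\maketitle

\section{Introduction}

On the real line and on the unit circle, every weight gives an invariant random matrix model with determinantal eigenvalues. For non-normal matrices, determinantal formulas have mostly been found one model at a time; see \cite{HKPV} for the classical examples. Truncation leads from the first setting to the second. This paper asks for which invariant random unitary matrices the truncation has determinantal eigenvalues.

\subsection{Truncations of Haar and Hua-Pickrell unitary matrices}
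Let $N=n+m$ and write $U^{[n]}=[U_{i,j}]_{1\leq i,j\leq n}$ for $U\in\UU(N)$. Let $\sigma$ be the Lebesgue measure on the unit disc $\D$ and let $\Delta(z)=\prod_{i<j}(z_j-z_i)$. \.Zyczkowski and Sommers \cite{ZS} found that, under the Haar measure $\mu_{\UU(N)}$, the eigenvalues of $U^{[n]}$ have law proportional to
\begin{equation}\label{ZS}
|\Delta(z)|^2\prod_{j=1}^n(1-|z_j|^2)^{m-1}d\sigma(z_j).
\end{equation}
This formula underlies Krishnapur's matrix version \cite{Kr} of the Peres-Vir\'ag theorem \cite{PV}.

For $\re\delta>-1/2$, the Hua-Pickrell measure $\mu^{(\delta)}_{\UU(N)}$ is the probability measure proportional to $|\det(I-U)^\delta|^2d\mu_{\UU(N)}$; see \cite{BO,Ne}. Here and below, $\det(I-M)^\delta$ is the product of the principal values $(1-\lambda)^\delta$ over the eigenvalues $\lambda$ of $M$. Lin, Qiu and Wang \cite{LQW} proved that under $\mu^{(\delta)}_{\UU(N)}$ the law \eqref{ZS} is just multiplied by $\prod_j|(1-z_j)^\delta|^2$. It is therefore still determinantal.

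Related work treats other specific ensembles and their asymptotics. Killip and Kozhan \cite{KK} computed the eigenvalue laws of truncated circular $\beta$-ensembles. Li and Valk\'o \cite{LV} did so for circular Jacobi $\beta$-ensembles and found edge limits, and bulk limits are studied in \cite{LLN}. We know of no earlier converse to the theorems of \cite{ZS,LQW}. The closest result in spirit is Abreu's characterization \cite{Ab} of the nondegenerate centered Gaussian analytic functions whose zeros are determinantal with a Hermitian kernel.

\subsection{Invariant measures on the unitary group}
A random matrix $U\in\UU(N)$ is \emph{invariant} if $VUV^*$ has the law of $U$ for every $V\in\UU(N)$. We call $X=U^{[n]}$ \emph{determinantal} if its eigenvalues lie in $\D$ almost surely and, in uniform random order, have law
\begin{equation}\label{bio}
\det[\varphi_i(z_j)]_{i,j=1}^n\,\det[\psi_i(z_j)]_{i,j=1}^n\prod_{j=1}^nd\nu(z_j)
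\end{equation}
for some Radon measure $\nu$ on $\D$ and some $\varphi_i,\psi_i\in L^2(\nu)$. These are the biorthogonal ensembles of \cite{Bo}. They include every determinantal process with exactly $n$ points and a Hermitian, locally trace class kernel, since such a kernel is a projection of rank $n$ \cite[Section 4.5]{HKPV}.

We call $X$ \emph{spectral} if its law has a density $R$, relative to the law of $U^{[n]}$ under $\mu_{\UU(N)}$, which depends only on the eigenvalues. The eigenvalue law is then proportional to \eqref{ZS} multiplied by $R$. Hua-Pickrell truncations are spectral, with $R\propto|\det(I-X)^\delta|^2$.

Let $\PP_k$ be the space of polynomials in $x$ of degree at most $k$. For a linear functional $\Lambda$ on $\PP_N$ we write $c_k=\Lambda(x^k)$. We call $\Lambda$ \emph{real} if $c_{N-k}=\overline{c_k}$ for $0\leq k\leq N$.

\subsection{Main results}

\begin{theorem}\label{thm-class}
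Let $n\geq2$ and $m\geq1$. Let $U\in\UU(n+m)$ be invariant and $X=U^{[n]}$. If $m\geq2$, assume that $X$ is spectral. If $X$ is determinantal, then $X$ is spectral and one of the following holds:
\begin{itemize}
\item[(I)] $R\propto\big|\det(I-\bar\zeta X)^\delta\big|^2\,\big|1+\eps\det(I-\bar\zeta X)\big|^2$ for some $\zeta\in\T$ and $\delta,\eps\in\C$;
\item[(II)] $m=1$ and $R\propto\big|\Lambda\big(x\det(x-X)\big)\big|^2$ for some real functional $\Lambda\neq0$ on $\PP_{n+1}$.
\end{itemize}
Conversely, every density {\rm(II)} comes from an invariant matrix, and so does every density {\rm(I)} with
\begin{equation}\label{range}
\re\delta>-\frac12,\qquad|\eps|\leq2^{-n-m-1}\prod_{j=1}^m\frac{j+2\re\delta}{|j+\delta|}.
\end{equation}
In these cases the eigenvalues of $X$ form the determinantal process given by the orthogonal projection of $L^2(\D,(1-|z|^2)^{m-1}d\sigma)$ onto
\begin{align*}
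&u^\delta\operatorname{span}\{1-(-1)^n\eps u^n,u,\dots,u^{n-1}\},\quad u=1-\bar\zeta z,&&\text{in case {\rm(I)}},\\
&\{f\in\PP_n:\Lambda(xf)=0\}&&\text{in case {\rm(II)}}.
\end{align*}
\end{theorem}

For $m=1$ the law of $U$ is arbitrary apart from invariance, and may be singular. As an example of (II), give $U\in\UU(n+1)$ a density proportional to $|\tr U+\det(-U)\overline{\tr U}|^2$. The eigenvalues of $U^{[n]}$ are then governed by the subspace $\operatorname{span}\{1-z^{n-1},z,\dots,z^{n-2},z^n\}$ of the Bergman space.

So one determinantal truncation does not single out the Hua-Pickrell measures among all invariant laws. It does single them out among the ensembles defined by a weight.

\begin{theorem}\label{thm-weight}
Let $N\geq3$ and let $w\in L^1(\T)$ be nonnegative and nonzero. Let $U$ have law proportional to $\prod_{j=1}^Nw(\lambda_j)\,d\mu_{\UU(N)}$, where $\lambda_j$ are the eigenvalues. Then $U^{[N-1]}$ is determinantal if and only if
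\[
w(\lambda)=c\,|(1-\bar\zeta\lambda)^\delta|^2\quad\text{a.e.}
\]
for some $c>0$, $\zeta\in\T$ and $\re\delta>-1/2$.
\end{theorem}

The new examples also disappear when a second truncation is required to be determinantal.

\begin{theorem}\label{thm-two}
Let $N\geq4$ and let $U\in\UU(N)$ be invariant. Assume that no fixed point of $\T$ is an eigenvalue of $U$ with positive probability, as is the case for absolutely continuous laws. The following are equivalent:
\begin{itemize}
\item[(a)] $U^{[N-1]}$ and $U^{[N-2]}$ are determinantal;
\item[(b)] $U^{[n]}$ is determinantal for every $1\leq n<N$;
\item[(c)] $U^{[N-1]}$ has the law of $\zeta V^{[N-1]}$, where $\zeta\in\T$ and $V$ has law $\mu^{(\delta)}_{\UU(N)}$ for some $\re\delta>-1/2$.
\end{itemize}
\end{theorem}

In (c) one cannot replace $U^{[N-1]}$ by $U$. Indeed, multiplying the Haar measure by a probability density depending only on $\det U$ does not change the truncations.

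The proofs start from the following observation. For $m=1$, the characteristic polynomials of the unitary matrices with a given truncation fill a real projective line; see \eqref{pencil}. Truncation therefore acts on invariant laws as an X-ray transform, and $R$ must satisfy the ultrahyperbolic equations of John \cite{Jo}. We prove these equations directly and then find their solutions of the form \eqref{bio}.

The spectral hypothesis in Theorem~\ref{thm-class} cannot be dropped for $n=m=2$; see Remark~\ref{rem}. We do not determine all the parameters outside \eqref{range} for which (I) occurs. We also leave open whether Theorem~\ref{thm-weight} holds for a single truncation $U^{[n]}$ with $2\leq n\leq N-2$.

\section{Preliminaries}

\subsection{Characteristic polynomials}
Write
\[
U=\begin{bmatrix}X&C\\B^*&A\end{bmatrix},\qquad P(x)=\det(x-U),\qquad p(x)=\det(x-X)=\prod_{j=1}^n(x-z_j).
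\]
Put $p^\#(x)=\prod_j(1-\bar z_jx)$, and for $q\in\PP_{n-1}$ put $q^*(x)=x^{n-1}\overline{q(1/\bar x)}$. Let $\mathscr S$ be the set of monic polynomials of degree $n$ with $n$ distinct zeros in $\D$. It is an open subset of an affine space with direction $\PP_{n-1}$.

Since $BB^*=I-X^*X$, the matrix $X$ determines $U$ up to left and right multiplication by $I_n\oplus\UU(m)$. For $m=1$ we need the following standard identities.

\begin{fact}\label{fact-one}
Let $m=1$. Every $p\in\mathscr S$ comes from some $U$, and determines $X$ up to unitary conjugation. Moreover,
\begin{equation}\label{pencil}
P=xp+\det(-U)\,p^\#.
\end{equation}
For $v\in\C^n$, the polynomials $q=B^*\adj(x-X)v$ and $r=v^*\adj(x-X)C$ satisfy $r=-\det(-U)\,q^*$.
\end{fact}

\begin{proof}
If $Xv_j=z_jv_j$ with $v_j\neq0$, then $|B^*v_j|^2=(1-|z_j|^2)|v_j|^2\neq0$. With the normalization $B^*v_j=1$, unitarity gives $\langle v_i,v_j\rangle=(1-z_i\bar z_j)^{-1}$. This determines $X$ up to unitary conjugation. Conversely, this matrix is positive definite. For a basis $(v_j)$ having it as Gram matrix, $v_j\mapsto(z_jv_j,1)$ is an isometry, which extends to a unitary matrix.

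Let $x\in\T$ not be an eigenvalue of $U$, and let $G=(x-U)^{-1}$. Then $G^*=x-x^2G$ and $\overline{P(x)}=x^{-N}\overline{\det(-U)}P(x)$. By block inversion, $G_{N,N}=p/P$, $e_N^*Gv=q/P$ and $v^*Ge_N=r/P$. Conjugating the first two of these equalities gives the two identities.
\end{proof}

\begin{fact}\label{fact-geom}
Suppose that $\Lambda(xg)\Lambda(x^3g)=\Lambda(x^2g)^2$ for all $g\in\PP_k$, and that $\Lambda(xg)\neq0$ for some $g\in\PP_k$. Then $c_1\neq0$, and there is $\zeta\in\C$ with $c_j=c_1\zeta^{j-1}$ for $1\leq j\leq k+3$.
\end{fact}

\begin{proof}
The three factors are linear forms in $g$. Unique factorization gives $\Lambda(x^2g)=\zeta\Lambda(xg)$, and then $\Lambda(x^3g)=\zeta^2\Lambda(xg)$.
\end{proof}

\subsection{The Haar measure}
We write $\E_0$ for expectation under $\mu_{\UU(N)}$. Let
\[
\Theta(x)=A+B^*(x-X)^{-1}C,\qquad\text{so that}\qquad P(x)=p(x)\det(x-\Theta(x)).
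\]
For $u\in\C^m$ and $\xi=(x-X)^{-1}Cu$, we have
\begin{equation}\label{transfer}
U(\xi,u)=(x\xi,\Theta(x)u).
\end{equation}
If $1$ is not an eigenvalue of $U$, then it is not an eigenvalue of $X$, and $W=\Theta(1)$ is unitary by \eqref{transfer}. This is Neretin's projection \cite{Ne}. Schur complements give
\begin{equation}\label{neretin}
\begin{split}
\det(I-U)^\delta&=\det(I-X)^\delta\det(I-W)^\delta,\\
\det(I-U^{[n+1]})^\delta&=\det(I-X)^\delta(1-W_{1,1})^\delta.
\end{split}
\end{equation}
The branches agree by continuity along $sU$, $0\leq s\leq1$. Right multiplication of $U$ by $I_n\oplus W'$ fixes $X$ and changes $W$ to $WW'$. Hence, under $\mu_{\UU(N)}$, the matrix $W$ is Haar distributed and independent of $X$. This is also the mechanism used in \cite{LQW}.

\subsection{Biorthogonal ensembles with analytic density}
To \emph{complexify} a real-analytic function is to replace each $\bar z_j$ by an independent variable $w_j$. A factorization like the next one, for Hermitian kernels of Gaussian zero sets, appears in \cite[Lemma 3.2]{Ab}.

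\begin{lemma}\label{lem-bio}
Let $n\geq2$. Suppose that a probability measure of the form \eqref{bio} equals \eqref{ZS} multiplied by a function $F$. Assume that $|\Delta|^2F$ is real-analytic on $\D^n$, and that $F$ is real-analytic near every point $(z_0,\dots,z_0)$. Then there is a disc $D\subset\D$ such that
\begin{equation}\label{factor}
|\Delta|^2F=\det[f_i(z_j)]\,\overline{\det[g_i(z_j)]}\,\prod_{j=1}^n\omega(z_j)\quad\text{on }D^n,
\end{equation}
with $f_i,g_i$ holomorphic and $\omega$ real-analytic. Consequently, wherever $\Delta\neq0$,
\begin{equation}\label{test}
F\,\partial_{z_1}\partial_{\bar z_2}F=\partial_{z_1}F\,\partial_{\bar z_2}F.
\end{equation}
\end{lemma}

\begin{proof}
The measure is absolutely continuous, so we may discard the singular part of $\nu$. After absorbing factors into the $\varphi_i$, the function $\rho=|\Delta|^2F$ equals $\det[\varphi_i(z_j)]\det[\psi_i(z_j)]$ a.e. By Fubini's theorem there is $y\in\D^n$ with $\rho(y)\neq0$ such that equality holds at $y$, and a.e. on every slice through $y$ in which one or two coordinates vary. Rescaling $\rho$ and changing bases, we may assume that $\varphi_i(y_j)=\psi_i(y_j)=\delta_{ij}$.

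Varying the $i$-th coordinate shows that $\varphi_i\psi_i$ agrees a.e. with a nonzero real-analytic function. For $i>1$, put $a=\varphi_1\psi_i$ and $b=\varphi_i\psi_1$, so that $ab\neq0$ a.e. Varying the first and $i$-th coordinates shows that $a(z)b(z')+b(z)a(z')$ agrees a.e. with a real-analytic function. The same then holds for $a$ and $b$: use two values of $z'$ if $a,b$ are linearly independent, and one value otherwise. Thus \eqref{factor} holds on some disc with the real-analytic functions $\omega=\varphi_1\psi_1$, $f_i=\varphi_i/\varphi_1$ and $\bar g_i=\psi_i/\psi_1$.

Shrink the disc and complexify. Since $\rho$ vanishes on $\{z_1=z_2\}$, so does one of the two determinants, say the one formed from the vector $f=(f_i)$. The values of $f$ span $\C^n$, so $f(z,w_1)\wedge f(z,w_2)=0$. As $f_1=1$, the vector $f$ does not depend on $w$. In the same way, the vanishing on $\{w_1=w_2\}$ shows that $f$ or $\bar g$ does not depend on $z$. It must be $\bar g$, because $f$ is not constant. This proves \eqref{factor}. Identity \eqref{test} follows on $D^n$ and extends by analyticity.
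\end{proof}

\section{Proof of Theorem~\ref{thm-class}}

We regard $R$ as a function of $p\in\mathscr S$. For $m=1$ we do not yet know that it is a function. In that case we define $R$ as a distribution on $\mathscr S$: it is the law of $p$ divided by the density of $p$ under the Haar measure. By \eqref{ZS}, that density is smooth and positive on $\mathscr S$.

For $q\in\PP_{n-1}$, let $\partial_qR(p)$ and $\bar\partial_qR(p)$ be the derivatives of $R(p+sq)$ in $s$ and $\bar s$ at $s=0$. In terms of the zeros of $p$,
\begin{equation}\label{field}
\partial_q=-\sum_{j=1}^n\frac{q(z_j)}{p'(z_j)}\,\partial_{z_j}.
\end{equation}

\begin{lemma}[John's equations]\label{lem-john}
Let $U$ be invariant, and suppose that $m=1$ or that $X$ is spectral. Then, as distributions on $\mathscr S$,
\begin{equation}\label{john}
\partial_q\bar\partial_qR=\partial_{q^*}\bar\partial_{q^*}R\qquad\text{for all }q\in\PP_{n-1}.
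\end{equation}
If $m\geq2$ and $R$ is smooth on $\mathscr S$, then also
\begin{equation}\label{john2}
\partial_g\bar\partial_gR(p)=\partial_{xg}\bar\partial_{xg}R(p)
\end{equation}
for every $p\in\mathscr S$ and every divisor $g$ of $p$ of degree $n-2$.
\end{lemma}

\begin{proof}
The proof has three steps.

\textbf{Step I.} Let $\pi(U)=p$ and $\Omega=\pi^{-1}(\mathscr S)$. For $v\in\C^n$ and a unit vector $u\in\C^m$, put
\[
\Xi=\begin{bmatrix}0&vu^*\\-uv^*&0\end{bmatrix},\qquad q_u=u^*B^*\adj(x-X)v,\qquad r_u=v^*\adj(x-X)Cu.
\]
For real $s$, the truncations of $e^{s\Xi}U$ and $Ue^{s\Xi}$ are, up to $O(s^3)$,
\[
X+v\big(su^*B^*-\tfrac{s^2}2v^*X\big)\qquad\text{and}\qquad X-\big(sCu+\tfrac{s^2}2Xv\big)v^*.
\]
Both are perturbations of rank one. With $k=v^*X\adj(x-X)v$, we get
\begin{equation}\label{expand}
\pi(e^{s\Xi}U)=p-sq_u+\tfrac{s^2}2k+O(s^3),\qquad\pi(Ue^{s\Xi})=p+sr_u+\tfrac{s^2}2k+O(s^3).
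\end{equation}
If $v$ is an eigenvector of $X$ for $z_j\in\D$, then $B^*v\neq0$ and $q_u=(u^*B^*v)\,p/(x-z_j)$. Hence $\pi:\Omega\to\mathscr S$ is a submersion. For $m=1$, the same formula shows that $v\mapsto B^*\adj(x-X)v$ is an isomorphism onto $\PP_{n-1}$.

\textbf{Step II.} Define
\[
\mathcal D_vf(U)=\int\frac{d^2}{ds^2}\Big|_{s=0}\big[f(e^{s\Xi}U)-f(Ue^{s\Xi})\big]\,du,
\]
where $du$ is the uniform probability measure on the unit sphere. This operator is formally self-adjoint for the Haar measure. It annihilates the law of $U$, because $e^{s\Xi}U$ and $Ue^{s\Xi}$ have the same law. It also commutes with left and right multiplication by $I_n\oplus\UU(m)$. So it annihilates the average $\tilde\mu$ of the law of $U$ under these multiplications.

Distributions can be pulled back by a submersion, and the chain rule holds for them \cite[Section 6.1]{Ho}. We claim that $\tilde\mu=(\pi^*R)\,\mu_{\UU(N)}$ on $\Omega$. In the spectral case this holds because $X$ determines the double coset of $U$. For $m=1$, Fact~\ref{fact-one} shows that the fibres of $\pi$ are the orbits of the compact group generated by these multiplications and by conjugation with $\UU(n)\oplus1$. Both measures are invariant under this group and have the same image under $\pi$, so they coincide.

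Thus $\mathcal D_v\pi^*R=0$. We compute the left side from \eqref{expand}. The terms containing $k$ cancel. Averaging over the phase of $u$ removes the derivatives of types $(2,0)$ and $(0,2)$. Writing $q_a,r_a$ for $q_u,r_u$ with $u$ the $a$-th basis vector, we obtain
\begin{equation}\label{matrixjohn}
\sum_{a=1}^m\partial_{q_a}\bar\partial_{q_a}R=\sum_{a=1}^m\partial_{r_a}\bar\partial_{r_a}R\qquad\text{on }\Omega.
\end{equation}
Each side is understood as a combination of pulled-back second derivatives of $R$, with coefficients smooth in $U$.

\textbf{Step III.} In local product coordinates for $\pi$, both sides of \eqref{matrixjohn} are distributions in $p$ depending smoothly on the fibre variable. The identity may therefore be restricted to any smooth local section of $\pi$. By Fact~\ref{fact-one} and Step I, near each $p\in\mathscr S$ there is a section with values in $\UU(n+1)\oplus I_{m-1}$. Along it $q_a=r_a=0$ for $a>1$, and $r_1$ is a unimodular multiple of $q_1^*$. Both sides are Hermitian forms in $v$, so we may let $v$ depend smoothly on $p$. Choosing $v$ so that $q_1=q$ gives \eqref{john}.

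Now let $m\geq2$ and let $R$ be smooth. Take $U_1\in\UU(3)$ and $U_2\in\UU(n-1)$ whose truncations $X_1=U_1^{[2]}$ and $X_2=U_2^{[n-2]}$ have characteristic polynomials proportional to $p/g$ and $g$. Permute the coordinates of $U_1\oplus U_2\oplus I_{m-2}$ so that $X=X_1\oplus X_2$. For a suitable $v\in\C^2\oplus0$ we have $q_1=g$, the polynomial $r_1$ is a unimodular multiple of $xg$, and the other $q_a,r_a$ vanish. Then \eqref{matrixjohn} is \eqref{john2}.
\end{proof}

The equations \eqref{john} are not elliptic and have singular solutions. A solution of the form \eqref{bio}, however, is a finite sum of tensor products, and this forces analyticity.

\begin{lemma}\label{lem-reg}
Under the hypotheses of Theorem~\ref{thm-class}, let $X$ be determinantal. Then $R$ is real-analytic on $\mathscr S$. Moreover, there are a disc $D\subset\D$ and holomorphic functions $f_i$ on $D$ such that
\begin{equation}\label{square}
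R=|T|^2,\qquad T=\frac{\det[f_i(z_j)]}{\Delta(z)},\qquad\text{on }D^n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be the eigenvalue law divided by $\prod_j(1-|z_j|^2)^{m-1}$. By \eqref{bio}, it is a finite sum of tensor products of measures on $\D$, and it gives no mass to $\{\Delta=0\}$. On the connected set $\D^n_*=\{z\in\D^n:\Delta\neq0\}$, it is a constant multiple of $|\Delta|^2R$.

\textbf{Step I.} We show that $\rho$ is real-analytic on $\D^n_*$. By \eqref{field}, equation \eqref{john} with $q=1$ reads
\begin{equation}\label{roots}
\sum_{j,k=1}^n\frac{1-(z_j\bar z_k)^{n-1}}{p'(z_j)\overline{p'(z_k)}}\,\partial_{z_j}\partial_{\bar z_k}\frac{\rho}{|\Delta|^2}=0.
\end{equation}
The coefficient of $\partial_{z_1}\partial_{\bar z_1}\rho$ does not vanish. All other terms have order at most one in $(z_1,\bar z_1)$.

On a polydisc $D_1\times D'\subset\D^n_*$, write $\rho=\sum_\alpha g_\alpha\otimes h_\alpha$ with finitely many $h_\alpha$, linearly independent on $D'$. Choose test functions on $D'$ dual to the $h_\alpha$. Divide \eqref{roots} by the coefficient above and pair with these test functions. This gives a system
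\[
\partial\bar\partial g_\beta=\sum_\alpha\big(a_{\alpha\beta}\,\partial+b_{\alpha\beta}\,\bar\partial+c_{\alpha\beta}\big)g_\alpha\qquad\text{on }D_1
\]
with real-analytic coefficients. Distribution solutions of an elliptic system with real-analytic coefficients are smooth, and then real-analytic \cite{MN}. So the $g_\alpha$ are real-analytic. The argument applies in every variable, so on the polydisc $\rho$ is a finite sum of products of real-analytic functions.

\textbf{Step II.} We show that $\rho$ is real-analytic on $\D^n$. By Step I it is absolutely continuous. Write $\rho=\sum_\alpha g_\alpha\otimes h_\alpha$ on all of $\D\times\D^{n-1}$, with both families linearly independent. Choose points $y_\beta$ such that $[g_\alpha(y_\beta)]$ is invertible and the identity holds a.e. on each slice $z_1=y_\beta$. Then each $h_\alpha$ is a.e. a linear combination of the functions $\rho(y_\beta,\cdot)$. These are real-analytic on a common connected open set of full measure. Hence the $h_\alpha$ remain linearly independent on every polydisc. Step I now shows that the $g_\alpha$ are real-analytic near every point of $\D$. By symmetry, $\rho\in(\operatorname{span}g_\alpha)^{\otimes n}$.

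\textbf{Step III.} Complexify near $(z_0,\dots,z_0)$, so that $R\propto\rho(z,w)/(\Delta(z)\Delta(w))$. We claim that $R$ is symmetric in $z$ and in $w$ separately.

Let $R^-$ be the odd part of $R$ under the exchange of $z_1$ and $z_2$ alone. It is also odd under the exchange of $w_1$ and $w_2$. It solves the complexified equation \eqref{john} for $q=1$, because the vector fields \eqref{field} are symmetric.

Work near a point with $w=\bar z$ at which $z_1=z_2=s$ and no other coordinates coincide. There $d=(z_1-z_2)^2$, $z_1+z_2$, $z_3,\dots,z_n$ are holomorphic coordinates on the space of monic polynomials. Use the corresponding coordinates for $w$, with $d'=(w_1-w_2)^2$. The function $(z_1-z_2)(w_1-w_2)R^-$ is holomorphic and even under both exchanges, so
\[
R^-=\sum_{i,j\geq0}H_{ij}\,d^{\,i-1/2}(d')^{j-1/2},
\]
with $H_{ij}$ holomorphic in the remaining coordinates.

At the chosen point $\partial_qd=-4q(s)/\prod_{j\geq3}(s-z_j)$. The differential operator is therefore $\kappa\,\partial_d\partial_{d'}$ plus terms with at most one derivative in $(d,d')$. Its coefficients are holomorphic, and at that point $\kappa$ is a nonzero multiple of $1-|s|^{2n-2}$. If $H_{ij}\neq0$ with $i+j$ minimal, the terms of lowest degree give $(i-\frac12)(j-\frac12)H_{ij}=0$, a contradiction. Thus $R^-=0$, and the claim follows.

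\textbf{Step IV.} By Step III, $\rho(z,w)$ is antisymmetric in $z$ and in $w$. So $R$ is real-analytic near $(z_0,\dots,z_0)$, and Lemma~\ref{lem-bio} gives \eqref{factor} for $R$. Separate symmetry yields
\[
\omega(z_1,w_1)\omega(z_2,w_2)=\omega(z_2,w_1)\omega(z_1,w_2).
\]
Hence $\omega$ is a function of $z$ times a function of $w$, and it can be absorbed into the determinants. Now $R=T_1\overline{T_2}$, with $T_1,T_2$ of the form in \eqref{square}. Since $R\geq0$, the meromorphic function $T_1/T_2$ is a positive constant.
\end{proof}

The last ingredient is a functional equation.

\begin{lemma}\label{lem-func}
Let $D\subset\C\setminus\{0\}$ be a small disc. Suppose that holomorphic functions $h\not\equiv0$, $F$ and $G$ satisfy
\[
(u_1-u_2)\,h(u_1u_2)=F(u_1)G(u_2)-G(u_1)F(u_2),\qquad u_1,u_2\in D.
\]
Then $h(\tau)=c\,\tau^\delta(1+\eps\tau)$ for some constants $c\neq0$, $\delta$ and $\eps$.
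\end{lemma}

\begin{proof}
Let $\theta=u\,d/du$ and $E=\operatorname{span}\{F,G\}$, which has dimension two. The left side is annihilated by $(\theta_1-\theta_2)^2-1$. Apply this operator to the right side and reduce the first tensor factor modulo $E$. With brackets denoting classes modulo $E$, we get
\begin{equation}\label{mod}
[\theta^2F]\otimes G-[\theta^2G]\otimes F=2[\theta F]\otimes\theta G-2[\theta G]\otimes\theta F.
\end{equation}
Reducing the second factor too shows that $[\theta F]$ and $[\theta G]$ are linearly dependent. After a change of basis, $\theta F=\lambda F+\mu G$. The $G$-component of \eqref{mod} then gives $3\mu[\theta G]=0$. So either $\theta F=\lambda F$ or $\theta E\subset E$. In both cases $E$ contains an eigenfunction $u^\gamma$ of $\theta$.

The right side is therefore $(u_1u_2)^\gamma(H(u_1)-H(u_2))$ for some $H$, and the differential equation says that $\theta^2H-H$ is constant. Hence $H=bu-a/u+\mathrm{const}$ and $h(\tau)=\tau^{\gamma-1}(a+b\tau)$.
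\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm-class}}]
Let $X$ be determinantal. Then $p\in\mathscr S$ almost surely, and $R$ is a function by Lemma~\ref{lem-reg}. Step II of the proof of Lemma~\ref{lem-john} shows that $X$ is spectral. By analyticity, it suffices to identify $R$ on an open set. We regard $T$ in \eqref{square} as a holomorphic function of $p$ in a ball around $(x-z_0)^n$, where $z_0\in D$. A constant $T$ gives (I), so assume that $T$ is not constant.

\textbf{Step I.} Equation \eqref{john} says that $|\partial_qT|=|\partial_{q^*}T|$. If $q=q^*$ and $r=r^*$, applying this to $q+ir$ shows that $\partial_qT\,\overline{\partial_rT}$ is real. The polynomials fixed by $*$ span $\PP_{n-1}$, so we can choose such an $r$ with $\partial_rT\not\equiv0$. For $q=q^*$, the meromorphic function $\partial_qT/\partial_rT$ is real, hence constant.

Therefore $\partial_qT=\ell(q)\,\partial_rT$ for all $q$, where $\ell\neq0$ is a fixed linear functional with $\ell(q^*)=\overline{\ell(q)}$. Choose a real functional $\Lambda$ on $\PP_{n+1}$ with $\Lambda(xq)=\ell(q)$ for $q\in\PP_{n-1}$. Then
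\[
T=h\big(\Lambda(xp)\big)
\]
for a function $h$ holomorphic on a disc. We may add any constant to $\Lambda(xp)$ by changing $c_{n+1}=\overline{c_0}$.

\textbf{Step II.} Suppose that $h$ is affine. Then we may write $R\propto|\Lambda(xp)|^2$, which is (II) when $m=1$.

If $m\geq2$, equation \eqref{john2} gives $|\Lambda(xg)|=|\Lambda(x^2g)|$ on an open set of monic polynomials $g$ of degree $n-2$. Hence $\Lambda(x^2g)=\zeta\Lambda(xg)$ on $\PP_{n-2}$ for some $\zeta\in\T$. It follows that $\Lambda(xp)=c_1p(\zeta)+\mathrm{const}$. Since $p(\zeta)=\zeta^n\det(I-\bar\zeta X)$, this is (I) with $\delta\in\{0,1\}$.

\textbf{Step III.} Suppose that $h$ is not affine. Fix distinct $z_3,\dots,z_n$ near $z_0$ and put $g=\prod_{j\geq3}(x-z_j)$. Then
\[
\Lambda(xp)=\alpha z_1z_2-\beta(z_1+z_2)+\gamma,\qquad\alpha=\Lambda(xg),\quad\beta=\Lambda(x^2g),\quad\gamma=\Lambda(x^3g).
\]
For generic $g$ we have $\alpha\neq0$. Otherwise $c_1=\dots=c_{n-1}=0$ and $c_n=\overline{c_1}=0$, contrary to $\ell\neq0$. With $u_j=z_j-\beta/\alpha$ and $\tau_0=\gamma-\beta^2/\alpha$, we get $\Lambda(xp)=\alpha u_1u_2+\tau_0$.

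Row operations in \eqref{square} write $(z_1-z_2)T$ as $F(z_1)G(z_2)-G(z_1)F(z_2)$, on a small disc avoiding $z_3,\dots,z_n$ and $\beta/\alpha$. By Lemma~\ref{lem-func},
\[
h(\tau)=c\,(\tau-\tau_0)^\delta\big(1+\eps(\tau-\tau_0)\big)
\]
on an open set. Here $\delta\neq0$, because $h$ is not affine. So $h'/h$ is rational and $\tau_0$ is one of its poles. As $h$ does not depend on $g$, the number $\tau_0$ is constant on an open set of $g$.

After adjusting $c_{n+1}$ we have $\tau_0=0$, that is, $\alpha\gamma=\beta^2$. This homogeneous polynomial identity extends to all $g\in\PP_{n-2}$. Fact~\ref{fact-geom} gives $\Lambda(xp)=c_1p(\zeta)$. Finally $|c_n|=|c_1|$ and $n\geq2$, so $|\zeta|=1$. This is (I).

\textbf{Step IV.} We prove the converse. Let $m=1$ and let $\Lambda\neq0$ be real. Then $\Lambda(p^\#)=\overline{\Lambda(xp)}$. Under the Haar measure, $\det U$ is uniform on $\T$ given $X$. By \eqref{pencil},
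\begin{equation}\label{liftII}
\Phi_0(U)=\tfrac12|\Lambda(P)|^2\qquad\text{satisfies}\qquad\E_0[\Phi_0\mid X]=|\Lambda(xp)|^2.
\end{equation}
So a multiple of $\Phi_0$ is an invariant probability density giving (II).

For (I), let $\re\delta>-1/2$, and let $Y=\det(I-W)$ with $W$ of law $\mu^{(\delta)}_{\UU(m)}$. By \cite{KS}, the Haar mean of $\det(I-W)^a\det(I-W^*)^b$ is
\[
\prod_{j=1}^m\frac{\Gamma(j)\Gamma(j+a+b)}{\Gamma(j+a)\Gamma(j+b)},\qquad\re(a+b)>-1.
\]
Hence $\E Y=\prod_{j=1}^m(j+2\re\delta)/(j+\delta)\neq0$. With $Z=\det(I-\bar\zeta U)$, put
\begin{equation}\label{liftI}
\Phi_0(U)=|Z^\delta|^2\Big(1+2\re\frac{\eps Z}{\E Y}+\frac{|\eps Z|^2}{\E|Y|^2}\Big).
\end{equation}
Apply \eqref{neretin} to $\bar\zeta U$. It shows that $\E_0[\Phi_0\mid X]$ is a positive multiple of the function in (I), for every $\eps$. Since $|Z|\leq2^N$, we have $\Phi_0\geq0$ under \eqref{range}.

It remains to identify the subspaces. In case (I), put $u_j=1-\bar\zeta z_j$. The determinant of the given basis at $z_1,\dots,z_n$ is $\Delta(u)(1+\eps\prod_ju_j)\prod_ju_j^\delta$. In case (II), $\Delta(z)p(x)$ is the Vandermonde determinant of $z_1,\dots,z_n,x$. Rewrite it in a basis $f_1,\dots,f_{n+1}$ of $\PP_n$ with $\Lambda(xf_i)=0$ for $i\leq n$. Multiplying by $x$ and applying $\Lambda$ gives $\Delta(z)\Lambda(xp)\propto\det[f_i(z_j)]_{i,j\leq n}$.

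In both cases, then, $|\Delta|^2R\propto|\det[f_i(z_j)]|^2$ for a basis $(f_i)$ of the stated subspace. This is the law of the projection process.
\end{proof}

\section{Proof of Theorem~\ref{thm-weight}}

In this section $m=1$ and $N=n+1\geq3$. The density (I) is integrable as soon as $\re\delta>-1$. We first show that positivity of the law of $U$ restores the Hua-Pickrell range.

\begin{lemma}\label{lem-delta}
Let $U$ be invariant, and let $U^{[N-1]}$ have the density {\rm(I)}. If almost surely $\zeta$ is not an eigenvalue of $U$, then $\re\delta>-1/2$.
\end{lemma}

\begin{proof}
We may assume that $\zeta=1$. Put $a=\re\delta$. Let $W\in\UU(2)$ be Neretin's projection of $U$ for the splitting $N=(N-2)+2$, and let $y=W_{1,1}$. The variable $y$ is a function of $U^{[N-1]}$. Under the Haar measure it is uniform on $\D$ and independent of the bounded variable $t=\det(I-U^{[N-2]})$. By \eqref{neretin}, its actual density is proportional to
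\[
|(1-y)^\delta|^2\;\E_0\big[|t^\delta|^2\,|1+\eps t(1-y)|^2\big].
\]
This is comparable to $|1-y|^{2a}$ near $1$ and bounded elsewhere. In particular $a>-1$.

The matrix $W$ is invariant and does not have the eigenvalue $1$. Given its eigenvalues, $y$ is uniform on the closed chord $J$ joining them. We have $1\notin J$, and the length $|J|$ is positive because $y\in\D$. For $0<r<1/4$, let $B_r$ be the disc with centre $1-2r$ and radius $r$. Then, for small $r$ and some $c>0$,
\begin{equation}\label{chord}
c\,r^{2+2a}\leq\mathbb P(y\in B_r)\leq2r\,\E\big[|J|^{-1}\mathbf 1_{\{J\cap B_r\neq\emptyset\}}\big].
\end{equation}
The last integrand tends to zero almost surely as $r\to0$. We now bound it uniformly in $r$.

If $J$ meets $B_r$, then $|J|\geq2r$, so $|1-y|\leq3|J|$ on $J$. On $J$ we also have $1-|y|^2\leq|J|^2/4$, and on at least half of $J$ we have $|1-y|\geq|J|/4$. The integrand is therefore at most $6\,\E[f(y)\mid J]$, where
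\[
f(y)=|1-y|^{-1}\mathbf 1_{\{1-|y|^2\leq4|1-y|^2\}}.
\]
The part of the support of $f$ in $\D$ where $s\leq|1-y|\leq2s$ has area $O(s^3)$. It contributes $O(s^{2a+2})$ to $\E f(y)$. Since $a>-1$, summing over dyadic $s$ gives $\E f(y)<\infty$. By dominated convergence the right side of \eqref{chord} is $o(r)$. Hence $a>-1/2$.
\end{proof}

The truncation does not determine the density of $U$. It does determine the integral of that density over one eigenvalue. Below we identify class functions with symmetric functions on $\T^N$, and $d\lambda$ is normalized arc length.

\begin{lemma}\label{lem-boundary}
Let $\Psi\in L^1(\T^N)$ be symmetric, with $\E_0[\Psi(U)\mid U^{[n]}]=0$. Then
\[
\int_\T\Psi(\lambda_1,\dots,\lambda_n,\lambda)\,d\lambda=0\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
The hypothesis says that $\int_\T\Psi(U(I_n\oplus\eta))\,d\eta=0$. It passes to the Fourier components of $\Psi$ under $U\mapsto e^{i\theta}U$. So we may assume that $\Psi(e^{i\theta}U)=e^{id\theta}\Psi(U)$ for an integer $d$.

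The Fourier transform of $\Psi$ at an irreducible representation is a scalar. By hypothesis, its product with the projection onto the $(I_n\oplus\UU(1))$-fixed vectors is zero. So a character can occur in $\Psi$ only if none of its weights has last coordinate zero.

For the highest weight $\kappa_1\geq\dots\geq\kappa_N$, the last coordinates of the weights take all integer values in $[\kappa_N,\kappa_1]$. Thus only characters with all $\kappa_j>0$ or all $\kappa_j<0$ occur. Finitely many of these have $\sum_j\kappa_j=d$. Hence $\Psi$ is a Laurent polynomial in which every monomial involves $\lambda_N$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm-weight}}]
Sufficiency is \cite[Theorem 1.1]{LQW}, up to rotation. Conversely, let $U^{[n]}$ be determinantal. By Theorem~\ref{thm-class} and Lemma~\ref{lem-delta}, $R$ has the form (II), or the form (I) with $\re\delta>-1/2$.

Let $\Phi_0$ be the corresponding function \eqref{liftII} or \eqref{liftI}. It belongs to $L^1(\T^N)$, though it may change sign. Apply Lemma~\ref{lem-boundary} to $\prod_jw(\lambda_j)$ minus the appropriate multiple of $\Phi_0$. Direct integration shows that $\int\Phi_0\,d\lambda_N$ is proportional to the expression in (I) or (II), evaluated at $X=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In case (II) this uses that $p$ is a unimodular multiple of $p^\#$ when its zeros lie on $\T$. We obtain
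\[
\prod_{j=1}^nw(\lambda_j)\propto R(\lambda_1,\dots,\lambda_n)\quad\text{a.e. on }\T^n.
\]

In case (I), put $\tilde w(\lambda)=w(\lambda)/|(1-\bar\zeta\lambda)^\delta|^2$. Then $\prod_j\tilde w(\lambda_j)\propto|1+\eps\prod_j(1-\bar\zeta\lambda_j)|^2$. So $\tilde w$ has a continuous version, for which this holds everywhere. Taking $\lambda_1=\zeta$ shows that $\tilde w$ is constant.

In case (II), the polynomial $h(z)=\Lambda(xp)$ is symmetric, and affine in each variable. Hence $w\propto|\lambda-y|^2$ for some $|y|\leq1$. The values $y=0$ and $|y|=1$ give the required form with $\delta=0$ and $\delta=1$. Suppose that $0<|y|<1$. The identity on $\T^n$ extends to
\[
h(z)\cdot z_1\cdots z_n\,\overline{h(1/\bar z_1,\dots,1/\bar z_n)}\ \propto\ \prod_{j=1}^n(z_j-y)(1-\bar yz_j).
\]
Both factors on the left are affine in each variable. Unique factorization and symmetry give $h\propto p(y')$ with $y'\in\{y,1/\bar y\}$. Then $c_1\neq0$ and $c_n=c_1(y')^{n-1}$, which contradicts $|c_n|=|c_1|$.
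\end{proof}

\section{Proof of Theorem~\ref{thm-two}}

In this section $m=2$, $n=N-2$ and $X=U^{[n]}$. If $U^{[N-1]}$ is of type (II), then $X$ need not be spectral, so we compute its eigenvalue law. For $S\subset\{1,\dots,n\}$, put
\[
p_S(x)=\prod_{j\notin S}(x-z_j)\prod_{j\in S}(1-\bar z_jx).
\]

\begin{lemma}\label{lem-F}
For a real functional $\Lambda$ on $\PP_N$,
\begin{equation}\label{F}
\E_0\big[|\Lambda(P)|^2\,\big|\,z_1,\dots,z_n\big]=2|\Lambda(x^2p)|^2+2^{-n}\sum_S|\Lambda(xp_S)|^2.
\end{equation}
\end{lemma}

\begin{proof}
We use the decomposition of the Haar measure in \cite[Lemma 3.1]{LQW} and its proof; see also \cite[Section 6.6]{HKPV}. It can be stated as follows. Conjugate $U$ by an element of $\UU(n)\oplus I_m$ so that $X$ is in Schur form, and condition on the eigenvalues. Given the previous columns, the $k$-th column is $z_ke_k+r_k\xi_k$, where $r_k=\sqrt{1-|z_k|^2}$. The vector $\xi_k$ is uniform among the unit vectors of $\operatorname{span}\{e_1,\dots,e_{k-1}\}\oplus\C^m$ orthogonal to those columns. The last $m$ columns are a uniform orthonormal completion.

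Equivalently, the conjugated matrix has the law of $G_1\cdots G_n(I_n\oplus V)$. Here $V$ is Haar distributed in $\UU(2)$, and $G_k$ is the unitary matrix with
\[
G_ke_k=z_ke_k+r_k\omega_k,\qquad G_k\omega_k=r_ke_k-\bar z_k\omega_k,
\]
which fixes the vectors orthogonal to $e_k$ and $\omega_k$. The $\omega_k$ are uniform unit vectors of $0\oplus\C^2$, independent of each other and of $V$.

Put $\Pi_k=\omega_k\omega_k^*$. Applying \eqref{transfer} to one factor at a time gives the Blaschke-Potapov product
\[
\Theta(x)=\prod_{k=1}^n\Big(I-\Pi_k+\frac{1-\bar z_kx}{x-z_k}\Pi_k\Big)V.
\]
Let $M_S$ be the ordered product whose $k$-th factor is $\Pi_k$ for $k\in S$ and $I-\Pi_k$ otherwise. Then
\[
P=x^2p-\sum_Sxp_S\tr(M_SV)+p^\#\det V.
\]
The three terms are orthogonal, as one sees by replacing $V$ with $e^{i\theta}V$. Since $\E\Pi_k=I/2$, integrating over $V,\omega_n,\dots,\omega_1$ in turn gives
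\[
\E\big[\tr(M_SV)\overline{\tr(M_{S'}V)}\big]=\tfrac12\E\tr(M_SM_{S'}^*)=2^{-n}\mathbf 1_{\{S=S'\}}.
\]
Finally $\Lambda(p^\#)=\overline{\Lambda(x^2p)}$, and \eqref{F} follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm-two}}]
By \cite[Theorem 1.1]{LQW}, (c) implies (b), and (b) contains (a). Assume (a). By Theorem~\ref{thm-class}, $U^{[N-1]}$ has a density $R$ of type (I) or (II). The eigenvalue law of $X$ is proportional to \eqref{ZS} multiplied by $F=\E_0[R\mid z_1,\dots,z_n]$. The formulas below show that $F$ is real-analytic on $\D^n$. By Lemma~\ref{lem-bio}, it satisfies \eqref{test}.

\textbf{Step I.} We show that $R$ is of type (I). Suppose that it is of type (II). By \eqref{liftII}, $F$ is a multiple of the polynomial \eqref{F}. So \eqref{test} holds on all of $\C^n$.

Take $z_3,\dots,z_n\in\T$. Let $g$ be a unimodular multiple of $\prod_{j\geq3}(x-z_j)$ with $g(x)=x^{N-4}\overline{g(1/\bar x)}$. The numbers $b_k=\Lambda(x^kg)$ satisfy $b_{4-k}=\overline{b_k}$. Since $1-\bar z_jx=-\bar z_j(x-z_j)$ for $j\geq3$, formula \eqref{F} becomes
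\begin{equation}\label{F4}
2|h_1(z_1,z_2)|^2+\tfrac12|h_2(z_1,z_2)|^2+\tfrac12\,l(z_1,\bar z_2)\,l(z_2,\bar z_1),
\end{equation}
where
\begin{gather*}
h_1=b_4-b_3(z_1+z_2)+b_2z_1z_2,\qquad h_2=b_3-b_2(z_1+z_2)+b_1z_1z_2,\\
l(z,w)=b_2(1+zw)-b_1z-b_3w.
\end{gather*}
Complexify. For fixed $(z_2,w_1)$, the expression \eqref{F4} is a bilinear form in $(1,z_1)$ and $(1,w_2)$. Identity \eqref{test} says that its determinant vanishes.

Suppose that $b_2^2\neq b_1b_3$. Then $\{l=0\}$ is the graph of a M\"obius transformation. For $(z_2,w_1)$ on this graph, the determinant equals $Q(z_2)\overline{Q(\bar w_1)}$, where
\[
Q(z)=(b_4-b_3z)(b_1z-b_2)+(b_2z-b_3)^2.
\]
The coefficient of $z^2$ in $Q$ is $b_2^2-b_1b_3\neq0$. So the determinant is nonzero at a generic point of the graph, a contradiction.

Thus $\Lambda(xg)\Lambda(x^3g)=\Lambda(x^2g)^2$ for all $z_3,\dots,z_n\in\T$, and hence for all $g\in\PP_{N-4}$. If $\Lambda(xg)$ vanishes identically, then $c_1=\dots=c_{N-2}=0$ and $c_{N-1}=\overline{c_1}=0$, so $R$ is constant. Otherwise Fact~\ref{fact-geom} gives $c_j=c_1\zeta^{j-1}$ for $1\leq j\leq N-1$, and $|\zeta|=1$ because $\Lambda$ is real. Then
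\[
R\propto|c_1\det(\zeta-U^{[N-1]})+\mathrm{const}|^2,
\]
which is of type (I).

\textbf{Step II.} Let $R$ be of type (I). By Lemma~\ref{lem-delta}, $\re\delta>-1/2$. Put $t=\prod_{j=1}^n(1-\bar\zeta z_j)$. By \eqref{neretin},
\[
F\propto|t^\delta|^2\;\E|1+\eps tY|^2,
\]
where $Y=1-y$ and $y$ has density proportional to $|(1-y)^\delta|^2$ on $\D$. Therefore
\[
\partial_{z_1}\partial_{\bar z_2}\log F=\frac{|\eps|^2\big(\E|Y|^2-|\E Y|^2\big)}{\big(\E|1+\eps tY|^2\big)^2}\;\partial_{z_1}t\;\overline{\partial_{z_2}t}.
\]
The variable $Y$ is not constant, so \eqref{test} forces $\eps=0$. This is (c).
\end{proof}

\begin{remark}\label{rem}
Let $n=m=2$. The real span $\mathcal V$ of the class functions $|\Lambda(P)|^2$, with $\Lambda$ real, contains the constants. Conditional expectation given $(z_1,z_2)$ maps $\mathcal V$ into the ten-dimensional space of real-valued symmetric polynomials that are affine in each of $z_1,\bar z_1,z_2,\bar z_2$. Expanding \eqref{F4} shows that the image is the hyperplane
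\[
3\,[z_1\bar z_1]+[z_1\bar z_1z_2\bar z_2]=4\,[z_1\bar z_2],
\]
where brackets denote coefficients. This hyperplane contains $\omega(z_1)\omega(z_2)$ for
\[
\omega(z)=1+\sqrt{3s+s^2}\,\re z+s|z|^2,\qquad s>0.
\]
For small $s$ this product has a preimage in $\mathcal V$ close to $1$, and therefore positive. We obtain an invariant $U\in\UU(4)$ for which $U^{[2]}$ is determinantal. Its eigenvalue law is not of type (I), because $\log\omega$ is not harmonic. So the spectral hypothesis of Theorem~\ref{thm-class} is needed in this case.
\end{remark}

\end{document}
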